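\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{prox}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Stochastic inertial forward-backward splitting:\\
a proof without martingale convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
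\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Rosasco, Villa and V\~u on the almost sure convergence of the preconditioned stochastic inertial forward-backward algorithm. One stopping time and Markov's inequality show that almost every run has tails that stay arbitrarily close to orbits of the method without noise or inertia. All the conclusions are then inherited from those orbits. Neither the Robbins--Siegmund theorem nor the theory of stochastic quasi-Fej\'er sequences is needed. We also show that the boundedness assumption in the original statement can be deleted.
\end{abstract}

\section{Introduction}
Regularized learning leads to the minimization of a smooth risk plus nonsmooth penalties, and often the gradient of the risk can only be estimated. Many primal-dual methods for such problems are forward-backward iterations for a monotone inclusion, written in a suitable metric \cite{ComVu,Con,Vu}. Rosasco, Villa and V\~u \cite[Theorem~3.2]{RVV} proved that these iterations converge weakly almost surely when they include an inertial step and unbiased errors with summable variances.

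Their proof shows that the distance from the iterates to a fixed solution is almost a supermartingale. It then relies on the stochastic quasi-Fej\'er principle of Combettes and Pesquet \cite[Proposition~2.3]{ComPes1}, which rests on the Robbins--Siegmund theorem \cite{RobSie} and hence on martingale convergence. The companion paper \cite{RVV2} takes the same route, as do the analyses of related methods in \cite{ComPes2,ComMad,CCP}.

In this paper we measure a different distance: the one to the exact forward-backward orbit started at a late iterate. This distance is initially zero, so we do not have to prove that it converges. It is enough that it is unlikely ever to exceed a small threshold. The resulting proof has three features: 1) probability enters through a single first-exit estimate, proved from Markov's inequality; 2) solutions are identified only along exact orbits, where there is no noise, no inertia and no exceptional null set; 3) no convergence theorem for an algorithm or a random process is quoted, and even the deterministic case is proved in full.

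Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:fb} states the theorem and compares the argument with earlier work, and Section~\ref{sec:pd} recalls how it applies to minimization. The proofs are in the Appendix.

\section{Setting}\label{sec:setting}
Throughout, $\KK$ is a real Hilbert space and $(\Omega,\FF,\Prob)$ is a probability space. As usual for Bochner integration, $\KK$-valued random variables are Borel measurable and separably valued; the latter is automatic if $\KK$ is separable. Weak convergence is denoted by $\rightharpoonup$, and weak cluster points are weak limits of subsequences.

\begin{problem}\label{problem}
Let $A\colon\KK\to2^{\KK}$ be maximally monotone, let $\beta>0$, and let $B\colon\KK\to\KK$ be $\beta$-cocoercive, that is,
\[
(\forall x,x'\in\KK)\qquad \scal{x-x'}{Bx-Bx'}\geq\beta\|Bx-Bx'\|^2.
\]
Find a point of $\PP=\{p\in\KK: -Bp\in Ap\}$, which is assumed to be nonempty.
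\end{problem}

By the Cauchy--Schwarz inequality, $B$ is $1/\beta$-Lipschitz. It is \emph{uniformly monotone at} $p$ if there is an increasing $\phi\colon[0,+\infty[\,\to[0,+\infty]$, vanishing only at $0$, such that $\scal{x-p}{Bx-Bp}\geq\phi(\|x-p\|)$ for all $x$.

We use the following textbook facts \cite{BauCom}. For $\gamma>0$, the resolvent $J_{\gamma A}=(\Id+\gamma A)^{-1}$ is single-valued, everywhere defined and nonexpansive. A bounded sequence in $\KK$ has a weak cluster point, and converges weakly if it has only one. Closed balls and closed subspaces are weakly closed.

\section{Stochastic inertial forward-backward splitting for monotone inclusions}\label{sec:fb}

\begin{algorithm}[{\cite[Algorithm~3.1]{RVV}}]\label{algo}
Let $U\colon\KK\to\KK$ be bounded, linear, self-adjoint and strongly positive. Take real numbers
\[
0<\varepsilon<\min\{1,\beta\|U\|^{-1}\},\qquad
\varepsilon\leq\gamma_n\leq(2-\varepsilon)\beta\|U\|^{-1},\qquad
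0\leq\alpha_n\leq1-\varepsilon .
\]
Given square integrable $\KK$-valued random variables $w_0$ and $(r_n)_{n\in\NN}$, put $w_{-1}=w_0$ and
\begin{equation}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
z_n=w_n+\alpha_n(w_n-w_{n-1})\\
w_{n+1}=J_{\gamma_nUA}(z_n-\gamma_nUr_n).
\end{array}\right.
\end{equation}
\end{algorithm}

In the statement of \cite[Theorem~3.2]{RVV}, $r_n$ estimates $Bw_n$. In its proof and its applications, $r_n$ estimates $Bz_n$. We treat both versions together.

\begin{theorem}\label{t:main}
In Algorithm~\ref{algo}, let $\FF_n=\sigma(w_0,\ldots,w_n)$, and let $(y_n)_{n\in\NN}$ be either $(w_n)_{n\in\NN}$ or $(z_n)_{n\in\NN}$. Assume that, almost surely,
\begin{enumerate}
\item[\rm(a)] $\E[r_n|\FF_n]=By_n$ for every $n\in\NN$;
\item[\rm(b)] $\sum_{n\in\NN}\E[\|r_n-By_n\|^2|\FF_n]<+\infty$;
\item[\rm(c)] $\sum_{n\in\NN}\alpha_n\|w_n-w_{n-1}\|<+\infty$.
\end{enumerate}
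Then there is a random variable $\overline w$ such that, almost surely, $\overline w\in\PP$ and
\begin{enumerate}
\item[\rm(i)] $w_n\rightharpoonup\overline w$;
\item[\rm(ii)] $Bw_n\to B\overline w$;
\item[\rm(iii)] $\|w_n-\overline w\|\to0$ if $B$ is uniformly monotone at $\overline w$.
\end{enumerate}
\end{theorem}

In place of (c), it is assumed in \cite{RVV} that $\sum_n\alpha_n<+\infty$ and $\sup_n\|w_n-w_{n-1}\|<+\infty$ a.s. These two conditions imply (c), so Theorem~\ref{t:main} contains the original result. The second of them concerns the output of the algorithm and is hard to check in advance. The following complement, which is not used in the proof of the theorem, shows that it is redundant.

\begin{proposition}\label{p:inertia}
If {\rm(a)} and {\rm(b)} hold and $\sum_{n\in\NN}\alpha_n<+\infty$, then {\rm(c)} holds.
\end{proposition}

To describe the proof of the theorem, call $(x_n)_{n\geq m}$ an \emph{exact orbit} if
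\[
(\forall n\geq m)\qquad x_{n+1}=J_{\gamma_nUA}(x_n-\gamma_nUBx_n).
\]
Let $\Delta_m=\sup_{n\geq m}\|w_n-x_n\|$, where $(x_n)_{n\geq m}$ is the exact orbit with $x_m=w_m$. Conditions (a)--(c) are used only to prove that
\begin{equation}\label{e:shadow}
\inf_{m\in\NN}\Delta_m=0\quad\text{a.s.}
\end{equation}
Exact orbits satisfy (i) and (ii), and both properties survive uniform approximation. Assertion (iii) follows from them.

The proofs in \cite{RVV,RVV2} have four ingredients. The Robbins--Siegmund theorem gives convergence of $\|w_n-p\|$ for each $p\in\PP$, together with summability of conditional residuals. An auxiliary $\FF_n$-measurable iterate turns the conditional estimates into pathwise ones. A closed graph argument and Opial's argument \cite{Opi} identify the weak limit. Finally, since the exceptional null set depends on $p$, Opial's argument requires a passage through a countable dense subset of $\PP$, which is carried out in \cite[Proposition~2.3]{ComPes1}. We keep only the third ingredient, in its classical noiseless form. The other three are replaced by \eqref{e:shadow} and the triangle inequality.

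Comparison with restarted orbits is an old idea. In the deterministic theory it underlies the almost-orbits of Miyadera and Kobayasi \cite{MiyKob} and the stability results for summable errors in \cite{Lem,BRZ}. Our last step is a variant of the transfer principle of Alvarez and Peypouquet \cite[Proposition~9]{AlvPey}. Results on summable errors do not yield \eqref{e:shadow}, since (b) allows errors of size $1/n$. In stochastic approximation, comparison with a deterministic flow on finite time windows is the basis of \cite{BenHir}.

The closest stochastic argument known to us is that of Cortild, Cartis and Peypouquet \cite[proof of Theorem~2.11]{CCP}. To obtain residual bounds, they estimate the mean square distance, at a fixed time, between a stochastic Krasnosel'ski\u\i--Mann iterate and a restarted exact orbit. Inequality \eqref{e:onestep} below is the analogue of their one-step estimate. For almost sure convergence they use the Robbins--Siegmund theorem and a countable dense set \cite[Theorem~2.13]{CCP}. What we add is that stopping this comparison, as in the classical proof of Kolmogorov's maximal inequality, controls the entire tail and makes those tools unnecessary.

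\section{Special cases: minimization algorithms}\label{sec:pd}
Let $\HH$ and $\GG$ be real Hilbert spaces and let $D\colon\HH\to\GG$ be bounded and linear. Let $f$ and $g$ be proper lower semicontinuous convex functions on $\HH$ and $\GG$, and let $F\colon\HH\to\mathbb R$ be convex with a $1/\beta$-Lipschitz gradient. Then $\nabla F$ is $\beta$-cocoercive by the Baillon--Haddad theorem \cite{BauCom}. With $A=\partial f$ and $B=\nabla F$, Theorem~\ref{t:main} covers the stochastic inertial proximal gradient method for $F+f$.

To minimize $F+f+g\circ D$, we use the product space construction of \cite{Con,Vu,RVV}. On $\KK=\HH\times\GG$, set
\begin{equation}\label{e:AB}
A(w,v)=(\partial f(w)+D^*v)\times(\partial g^*(v)-Dw),\qquad B(w,v)=(\nabla F(w),0).
\end{equation}
The operator $A$ is maximally monotone \cite{BauCom}. The zeros of $A+B$ are primal-dual solutions, and we assume that one exists. Let $V$ on $\HH$ and $W$ on $\GG$ be bounded, self-adjoint and strongly positive, and let $\alpha_n\in[0,1[$. Given square integrable $(w_0,v_0)=(w_{-1},v_{-1})$ and square integrable gradient estimates $\zeta_n$, iterate
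\begin{equation}\label{e:pd}
\left\lfloor
\begin{array}{l}
(u_n,s_n)=(w_n,v_n)+\alpha_n(w_n-w_{n-1},v_n-v_{n-1})\\
w_{n+1}=J_{V\partial f}\big(u_n-V(D^*s_n+\zeta_n)\big)\\
v_{n+1}=J_{W\partial g^*}\big(s_n+WD(2w_{n+1}-u_n)\big).
\end{array}\right.
\end{equation}

\begin{corollary}\label{c:pd}
Set $\rho=\|W^{1/2}DV^{1/2}\|$ and $\FF_n=\sigma((w_k,v_k)_{0\leq k\leq n})$. Assume that $(1-\rho^2)\beta\|V\|^{-1}>1/2$, that $\sum_n\alpha_n<+\infty$, and that, almost surely,
\[
(\forall n\in\NN)\quad\E[\zeta_n|\FF_n]=\nabla F(u_n),\qquad
\sum_{n\in\NN}\E[\|\zeta_n-\nabla F(u_n)\|^2|\FF_n]<+\infty.
\]
Then $(w_n,v_n)_{n\in\NN}$ converges weakly a.s.\ to a random zero of $A+B$.
\end{corollary}

In contrast with the primal-dual results of \cite[Section~4]{RVV}, no bound on the increments of the iterates is assumed.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We first make the usual change of metric \cite{ComVu}. The scalar product $\scal{x}{x'}_*=\scal{x}{U^{-1}x'}$ defines an equivalent norm, with $\scal{x}{Uu}_*=\scal{x}{u}$ and $\|Uu\|_*^2\leq\|U\|\|u\|^2$. For this product, $UA$ is therefore maximally monotone and $UB$ is $\beta\|U\|^{-1}$-cocoercive. Replacing $(A,B,r_n,\beta)$ by $(UA,UB,Ur_n,\beta\|U\|^{-1})$ preserves $\PP$, the hypotheses and the conclusions. So we may assume that $U=\Id$ and $\varepsilon\leq\gamma_n\leq(2-\varepsilon)\beta$.

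Put $R_n=\Id-\gamma_nB$ and $T_n=J_{\gamma_nA}R_n$. Expanding the square and using cocoercivity and $\gamma_n(2\beta-\gamma_n)\geq\varepsilon^2\beta$, we get
\begin{equation}\label{e:R}
\|R_nx-R_nx'\|^2\leq\|x-x'\|^2-\varepsilon^2\beta\|Bx-Bx'\|^2.
\end{equation}
Thus $R_n$ and $T_n$ are nonexpansive, and $\PP$, which is the fixed point set of $T_n$, is closed.

\medskip\noindent
\emph{Step 1 (classical). Every exact orbit $x_{n+1}=T_nx_n$ converges weakly to some $q\in\PP$, and $Bx_n\to Bq$.}

Let $p\in\PP$ and write $R_nx_n=x_{n+1}+\gamma_na_{n+1}$ with $a_{n+1}\in Ax_{n+1}$. Then $R_nx_n-R_np$ is the sum of $x_{n+1}-p$ and $\gamma_n(a_{n+1}+Bp)$, whose scalar product is nonnegative because $-Bp\in Ap$. Hence \eqref{e:R} gives
\[
\|x_{n+1}-p\|^2+\varepsilon^2\|a_{n+1}+Bp\|^2+\varepsilon^2\beta\|Bx_n-Bp\|^2\leq\|x_n-p\|^2.
\]
So $\|x_n-p\|$ converges, $a_n\to-Bp$, and $Bx_n\to Bp$. Let $q$ be a weak cluster point of $(x_n)$, and pass to the limit along the corresponding subsequence in
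\[
\beta\|Bx_n-Bq\|^2\leq\scal{x_n-q}{Bx_n-Bq}
\quad\text{and}\quad
\scal{x_n-x}{a_n-u}\geq0\quad(x\in\KK,\ u\in Ax).
\]
The first inequality gives $Bq=Bp$. The second then gives $-Bq\in Aq$ by maximality, so $q\in\PP$. If $q'$ is also a weak cluster point, then $\|x_n-q'\|^2-\|x_n-q\|^2$ converges, and hence so does $\scal{x_n}{q-q'}$. Its limit equals both $\scal{q}{q-q'}$ and $\scal{q'}{q-q'}$, so $q=q'$.

\medskip\noindent
\emph{Step 2. Almost surely, $\inf_m\Delta_m=0$.}

Set $e_n=\gamma_n(By_n-r_n)$, $\sigma_n^2=\E[\|e_n\|^2|\FF_n]$ and $\theta_n=\|z_n-w_n\|$. The iterates are square integrable, since all the maps involved are Lipschitz. If $x$ is square integrable and $\FF_n$-measurable, then so is $h=z_n-y_n+R_ny_n-R_nx$. For either choice of $y_n$,
\[
z_n-\gamma_nr_n-R_nx=h+e_n,\qquad
\|h\|\leq\|z_n-y_n\|+\|y_n-x\|\leq\|w_n-x\|+\theta_n.
\]
The resolvent is nonexpansive, and $\E[\scal{h}{e_n}|\FF_n]=0$ by (a). Therefore
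\begin{equation}\label{e:onestep}
\E[\|w_{n+1}-T_nx\|^2|\FF_n]\leq\E[\|h+e_n\|^2|\FF_n]\leq(\|w_n-x\|+\theta_n)^2+\sigma_n^2.
\end{equation}

Let $\eta_n=2\theta_n+\theta_n^2+\sigma_n^2$. This variable is $\FF_n$-measurable, and $\sum_n\eta_n<+\infty$ a.s.\ by (b) and (c). Fix $m\in\NN$ and $\delta\in\,]0,1]$. Let $(x_n)_{n\geq m}$ be the exact orbit with $x_m=w_m$; each $x_n$ is a Lipschitz function of $w_m$. Put $d_n=\|w_n-x_n\|$ and
\[
\tau=\inf\{n\geq m:\ d_n>\delta\ \text{ or }\ \eta_m+\cdots+\eta_n>\delta^3\},\qquad\inf\varnothing=+\infty.
\]
For $n\geq m$, the event $\{\tau>n\}$ belongs to $\FF_n$. On it $d_n\leq1$, so \eqref{e:onestep} with $x=x_n$ gives $\E[d_{n+1}^2|\FF_n]\leq d_n^2+\eta_n$. Since $d_m=0$, for every $N\geq m$,
\[
\E\big[d_{\min\{\tau,N\}}^2\big]
=\sum_{n=m}^{N-1}\E\big[1_{\{\tau>n\}}(d_{n+1}^2-d_n^2)\big]
\leq\E\Big[\sum_{m\leq n<\tau}\eta_n\Big]\leq\delta^3.
\]
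Markov's inequality yields $\Prob(\tau\leq N,\ d_\tau>\delta)\leq\delta$ for all $N$. If $\Delta_m>\delta$ and $\sum_{n\geq m}\eta_n\leq\delta^3$, then $\tau$ is finite and $d_\tau>\delta$. Consequently,
\[
\Prob(\Delta_m>\delta)\leq\delta+\Prob\Big(\sum_{n\geq m}\eta_n>\delta^3\Big).
\]
The last term tends to $0$ as $m\to\infty$, so $\Prob(\inf_m\Delta_m>\delta)\leq\delta$. Letting $\delta\downarrow0$ proves the claim.

\medskip\noindent
\emph{Step 3. Conclusion.}

Fix an outcome for which $\inf_m\Delta_m=0$. For every $\delta>0$ there is an exact orbit $(x_n)_{n\geq m}$ with $\|w_n-x_n\|\leq\delta$ for all $n\geq m$. Let $q_\delta\in\PP$ be its weak limit, given by Step~1. Then $(w_n)$ is bounded, and all its weak cluster points lie within distance $\delta$ of $q_\delta$. As $\delta$ is arbitrary, there is only one such point $\overline w$, and it belongs to the closed set $\PP$. This proves (i). Since $B$ is $1/\beta$-Lipschitz,
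\[
\|Bw_n-B\overline w\|\leq\delta/\beta+\|Bx_n-Bq_\delta\|+\delta/\beta\ \longrightarrow\ 2\delta/\beta,
\]
which proves (ii). Under the assumption of (iii),
\[
\phi(\|w_n-\overline w\|)\leq\|w_n-\overline w\|\,\|Bw_n-B\overline w\|\to0,
\]
and so $\|w_n-\overline w\|\to0$.

Finally, set $\overline w=0$ on the exceptional null event. Elsewhere $\overline w=\sum_k\lim_n\scal{w_n}{b_k}b_k$, where $(b_k)$ is an orthonormal basis of a separable closed subspace containing the ranges of all the $w_n$. Hence $\overline w$ is a random variable.
\end{proof}

The remaining two proofs concern the complements to the theorem.

\begin{proof}[Proof of Proposition~\ref{p:inertia}]
Keep the reduction and the notation above; \eqref{e:onestep} was obtained without (c). Fix $p\in\PP$ and $c\in\NN$. The events $G_n=\{\sum_{k<n}\sigma_k^2\leq c\}$ decrease, $G_{n+1}\in\FF_n$, and $\sum_n1_{G_{n+1}}\sigma_n^2\leq c$. Let $M_n=\max_{0\leq k\leq n}\|1_{G_k}(w_k-p)\|_{L^2}$. Then $\|1_{G_{n+1}}\theta_n\|_{L^2}\leq2\alpha_nM_n$. Integrating \eqref{e:onestep} over $G_{n+1}$ with $x=p=T_np$ gives
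\[
M_{n+1}^2\leq(1+2\alpha_n)^2M_n^2+\E[1_{G_{n+1}}\sigma_n^2].
\]
Hence $M_n\leq M:=(M_0^2+c)^{1/2}\prod_k(1+2\alpha_k)<+\infty$, and
\[
\E\Big[\sum_n1_{G_{n+1}}\theta_n\Big]\leq2M\sum_n\alpha_n<+\infty.
\]
So $\sum_n\theta_n<+\infty$ a.s.\ on $\{\sum_k\sigma_k^2\leq c\}$. By (b), the union of these events over $c\in\NN$ has probability one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:pd}]
Let $S(w,v)=(V^{-1}w-D^*v,W^{-1}v-Dw)$ and $\kappa=(1-\rho^2)\|V\|^{-1}>0$. With $\lambda=\|V^{-1/2}w\|$ and $\mu=\|W^{-1/2}v\|$,
\[
\scal{S(w,v)}{(w,v)}\geq\lambda^2-2\rho\lambda\mu+\mu^2\geq(1-\rho^2)\max\{\lambda,\mu\}^2\geq\kappa\|w\|^2.
\]
Thus the self-adjoint operator $S$ is strongly positive. Let $U=S^{-1}$, and define $\scal{\cdot}{\cdot}_*$ as above. If $(w,v)=U(b,0)$, then $\kappa\|w\|^2\leq\scal{b}{w}$, and therefore $\|U(b,0)\|_*^2=\scal{b}{w}\leq\|b\|^2/\kappa$. For this scalar product and the operators in \eqref{e:AB}, $UA$ is maximally monotone and $UB$ is $\beta\kappa$-cocoercive, with $\beta\kappa>1/2$.

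The last two lines of \eqref{e:pd} say that
\[
S(u_n-w_{n+1},s_n-v_{n+1})-(\zeta_n,0)\in A(w_{n+1},v_{n+1}),
\]
that is, $(w_{n+1},v_{n+1})=J_{UA}\big((u_n,s_n)-U(\zeta_n,0)\big)$. This is Algorithm~\ref{algo} for $UA$ and $UB$ in the new metric, with the identity as preconditioner, $\gamma_n=1$, $r_n=U(\zeta_n,0)$, and $\varepsilon$ small enough. Proposition~\ref{p:inertia} and Theorem~\ref{t:main} apply with $y_n=(u_n,s_n)$.
\end{proof}

\end{document}
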